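\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\theoremstyle{plain}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Counting rooted subgraphs of order six\\ in time $O(n^{2\omega-\varepsilon})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the copies of any graph of order at most six can be counted, around every vertex, pair and triple of vertices of an $n$-vertex graph, in deterministic time $O(n^{2\omega-\varepsilon})$. Here $\omega$ is the exponent of matrix multiplication and $\varepsilon>0$ is a very small absolute constant. For 6-cliques this improves on the 1985 bound of Ne\v{s}et\v{r}il and Poljak by a polynomial factor, whatever the value of $\omega$. The proof rests on a structural result: the array listing the 4-cliques of any graph is a sum of $O(n^{2-\delta})$ Kronecker products of $n\times n$ matrices, for an absolute $\delta>0$, if each product may pair the four vertices in its own way.
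\end{abstract}

\section{Introduction}
The fastest general methods for counting a small graph $F$ in a graph $G$ with $n$ vertices and $m$ edges multiply large matrices. When three divides $k$, Ne\v{s}et\v{r}il and Poljak~\cite{NP} count $k$-cliques by cutting the clique into three equal parts and multiplying two matrices indexed by these parts, in time $n^{\omega k/3+o(1)}$. Maugis, Olhede and Wolfe~\cite{MOW} showed that every rooted count, which also records where the copies lie, is a formula in the adjacency matrix. Their formulas for order six multiply matrices indexed by edges. They match the bound $m^{\omega+o(1)}$ for 6-cliques~\cite{EG}, which is again $n^{2\omega+o(1)}$ on dense graphs.

These results bound the cost of subgraph counting by that of a large matrix product, and they leave open whether the product is needed. For triangles it is, at least for algebraic algorithms: a circuit for the weighted triangle count gives one of comparable size for matrix multiplication~\cite{BS}. Order six is the next case with three equal parts.

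We show that at order six the product is not needed. The matrices being multiplied list the 4-cliques of $G$. They have $n^4$ entries, but they can always be compressed:
\begin{Theorem}\label{thm1}
For an absolute constant $\delta>0$, the array recording which quadruples of vertices of $G$ form a 4-clique is a sum of $O(n^{2-\delta})$ Kronecker products of two $n\times n$ matrices, each taken for one of the three pairings of the four vertices.
\end{Theorem}
The count can then be finished without ever expanding the compressed form:
\begin{Theorem}\label{thm2}
For an absolute constant $\varepsilon>0$, the copies in $G$ of any graph with at most six vertices, at most three of which are roots, can be counted for all placements of the roots in total deterministic time $O(n^{2\omega-\varepsilon})$.
\end{Theorem}
The constant $\varepsilon$ does not depend on $\omega$, so the gain survives any progress on matrix multiplication. The current bound $\omega\le 9/4$~\cite{OAI} gives time $O(n^{4.5-\varepsilon})$. If $\omega=2$, the time falls below the $\Omega(n^4)$ lower bound for counting 6-cliques with tensor networks~\cite{AKK}. Our $\varepsilon$ is extremely small, and we do not improve the bound $m^{\omega+o(1)}$ on sparse graphs.

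Several related barriers have fallen recently. Alman and Vassilevska Williams~\cite{AV} compute selected entries of a thin matrix product faster than the product can be written down. Hypercliques can be counted polynomially faster than by exhaustive search~\cite{ALPPW,Fischer,CIMY}, and so can 6-cliques in logarithmic space~\cite{JMN}. The last paper also cites a manuscript titled \emph{The $k$-Clique hypothesis is dead, for good}, which we have not been able to consult; we make no claim of novelty for large $k$. We know of no earlier bound $O(n^{2\omega-\varepsilon})$ at $k=6$, even for detecting a single clique.

Our main tool is the non-rigidity of the Walsh--Hadamard matrix, due to Alman and Williams~\cite{AW}; see~\cite{Alman,Kivva} for extensions and~\cite{Hamming} for another algorithmic use. That an array of full rank can be a sum of arrays of low rank for different pairings of its indices is also not new. It is implicit in the induced matchings of Alon, Moitra and Sudakov~\cite{AMS} and in the sum-of-squares formulas of Hrube\v{s}~\cite{Hrubes}, and it is studied in~\cite{RZ}. Those constructions decompose an identity matrix, while Theorem~\ref{thm1} holds for every graph.

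\section{Rooted counts and matrix programs}\label{Defs}
We need three notions: the counts to be computed, a measure of cost that does not involve $\omega$, and the form of compression used in Theorem~\ref{thm1}. All graphs are simple. The first definition is taken from~\cite{MOW}.

\begin{Definition}[Connection matrix]
A bi-rooted graph $F=[F,r,s]$ is a graph with two tuples $r,s$ of its vertices. The entry $\kappa(F,G)_{ij}$ of its connection matrix is the number of subgraphs of $G$ onto which $F$ is mapped by an isomorphism taking $r$ to $i$ and $s$ to $j$.
\end{Definition}
The vertices that occur in $r$ or $s$ are the \emph{root vertices}. If there are $t$ of them, computing $\kappa(F,G)$ means computing one number for each of their $n^t$ placements. Total, vertex-rooted and edge-rooted counts have $t=0,1,2$.

\begin{Definition}[Matrix program]
A matrix program is a straight-line program on scalar inputs and rational constants, with two kinds of instruction. A scalar sum or product has volume $1$. The product of an $a\times b$ and a $b\times c$ matrix, whose entries are scalars already available, has volume $ab+bc+ac$. The volume of the program is the total volume of its instructions.
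\end{Definition}
Volume counts the entries of all the matrices that a computation handles. An entry-wise or Kronecker product costs one unit per entry of its result, and re-indexing is free. The 6-clique algorithms of~\cite{NP,MOW} have volume of order $n^4$ on dense graphs. A program of volume $v$ can be run with $v^{\omega/2+o(1)}$ arithmetic operations (Lemma~\ref{programs}), so our task is to bring the volume polynomially below $n^4$.

\begin{Definition}[Split array]
An array indexed by $(x_1,x_2,x_3,x_4)$ is split if, for some matrices $P$ and $Q$, it has one of the forms
\[
P(x_1,x_2)Q(x_3,x_4),\qquad P(x_1,x_3)Q(x_2,x_4),\qquad P(x_1,x_4)Q(x_2,x_3).
\]
\end{Definition}
The least number of split arrays that sum to a given array is a version of partition rank~\cite{Naslund} in which only partitions into two pairs are allowed. A split array has $2n^2$ parameters, so a generic array needs at least $n^2/2$ of them.

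\section{Main Results}\label{Main}
This section gives the precise statements and explains how they fit together. Complete proofs are in the Appendix. The compression holds for arbitrary edge weights:

\paragraph{Theorem~\ref{thm1}*}
\emph{There is $\delta\in(0,1]$ such that, for all $n\times n$ rational matrices $W_{ij}$, the array
\[
K(x_1,x_2,x_3,x_4)=\prod_{1\le i<j\le 4}W_{ij}(x_i,x_j)
\]
is a sum of $O(n^{2-\delta})$ split arrays. A matrix program of volume $O(n^{4-\delta})$, which depends only on $n$, computes all their factors from the $W_{ij}$.}
\medskip

No single pairing would do. If $W_{13}$ and $W_{24}$ are identity matrices and the other weights are all $1$, then $K$ has rank $n^2$ as a matrix with rows $(x_1,x_2)$ and columns $(x_3,x_4)$. By symmetry, generic weights give rank $n^2$ for all three pairings.

The proof comes from an identity for the transpose. Let $V=\mathbb F_2^d$ and $n=2^d$. For $q$ dividing $d$, cut the coordinates into $q$ blocks of equal length, and write $z_{|i}$ for the $i$th block of $z\in V$. An \emph{$i$-cylinder} is a set of the form
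\[
\{(z,w)\in V^2:(z_{|i},w_{|i})\in\Omega\},
\]
and its \emph{density} is $|\Omega|/n^{2/q}$.

\begin{Proposition}\label{transpose}
Fix $\eta\in(0,1]$ and an integer $q\ge1$. There is $\sigma\in(0,1]$ such that, for every large enough multiple $d$ of $q$, all $n\times n$ matrices $X$ satisfy
\begin{equation}\label{eq:transpose}
\begin{split}
X(z,w)={}&\sum_{j=1}^{J}u_j(z)v_j(w)\,X(w+b_j,z+a_j)\\
&+\big(U L(X)\big)(z,w)+\big(U R(X)\big)(w,z)+\sum_{i=1}^q S_i(X)(z,w),
\end{split}
\end{equation}
where the following data do not depend on $X$:
\begin{enumerate}\itemsep0em
\item vectors $u_j,v_j\in\mathbb Q^V$ and shifts $a_j,b_j\in V$, with $J\le n^\eta$;
\item an $n\times\rho$ matrix $U$, with $\rho\le n^{1-\sigma}$, and linear maps $L,R$ into $\rho\times n$ matrices;
\item linear maps $S_i$ whose values vanish outside a fixed $i$-cylinder of density at most $n^{-\sigma}$.
\end{enumerate}
\end{Proposition}
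Thus every matrix is a short combination of shifted copies of its own transpose, up to a remainder described by $O(n^{2-\sigma})$ numbers.

Applied to some of the edges of a pattern, \eqref{eq:transpose} exchanges their endpoints $z$ and $w$ and leaves the other edges in place. Take a 4-clique on $z,w,x,y$, and leave $zx$ and $wy$ in place. The edges $zy$ and $wx$ become $wy$ and $zx$, and merge with the edges already there. The 4-clique has become a 4-cycle. A second exchange turns the 4-cycle into two disjoint edges, which form a split array. At both steps the remainder is a sum of few split arrays, and this gives Theorem~\ref{thm1}*.

The same identity lets us apply a structured $n^2\times n^2$ matrix to many vectors, in less volume than it takes to write the matrix down:
\begin{Proposition}\label{batch}
For every $\delta\in(0,1]$ there is $\delta'\in(0,\delta]$ such that a matrix program of volume $O(n^{4-\delta'})$ solves the following problem. Given an $n\times n\times n$ array $\Gamma$ and $n\times n$ matrices $A,B,P_1,\dots,P_N$, with $N=O(n^{2-\delta})$, compute the matrices
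\[
\widetilde P_k(w,y)=\sum_{z,x}P_k(z,x)\,A(z,w)B(z,y)\Gamma(w,x,y),\qquad 1\le k\le N.
\]
\end{Proposition}

To count 6-cliques, we use Theorem~\ref{thm1}* on four of the six vertices. Each split array separates these into two pairs. Proposition~\ref{batch} sums out each pair against the last two vertices, for all the split arrays at once. Differentiating the resulting program gives the rooted counts:

\paragraph{Theorem~\ref{thm2}*}
\emph{There is $\varepsilon>0$ with the following property. Let $F$ be a bi-rooted graph with at most six vertices and at most three root vertices. Then a matrix program of volume $O(n^{4-\varepsilon})$ computes $\kappa(F,G)$ from the adjacency matrix of any $n$-vertex graph $G$. The program can be built and run deterministically in time $O(n^{2\omega-\varepsilon})$ on a word RAM, where $\omega$ is the exponent of matrix multiplication over $\mathbb Q$. The same holds for induced copies.}
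\medskip

The bound on the volume cannot extend to four root vertices, since the output then has $n^4$ entries.

\section{Conclusion}\label{Concl}
The formulas of~\cite{MOW} follow the way a pattern is glued together from smaller rooted graphs, and their intermediate matrices count those smaller graphs. For the 6-clique this forces matrices with four root vertices. Our results show that these matrices need never be formed. Matrix products still do the work, but they act on linear combinations of counts, and different parts of the count use different decompositions of the pattern. This is also why the lower bound of~\cite{AKK}, which concerns a single order of contraction, does not apply.

Three questions remain. The first is the best $\delta$ in Theorem~\ref{thm1}. Our proof passes through many nested scales, and the constant it gives has no practical value. The second is whether 6-cliques can be counted in time $O(m^{\omega-\varepsilon})$. The remainder in~\eqref{eq:transpose} does not inherit the sparsity of $G$, so our method does not give this. The third is whether every pattern of branchwidth $b\ge3$ admits a polynomial improvement on the bound $n^{\omega b/2+o(1)}$ of~\cite{AKK} for counting its homomorphisms.

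\section{Appendix}
The following conventions hold throughout.
\begin{itemize}[leftmargin=*]\itemsep0em
\item[--] $AB$ is the matrix product, $A\cdot B$ the entry-wise product, and $\ind{\cdot}$ an indicator.
\item[--] Elements of $V=\mathbb F_2^d$ are also read as subsets of $\{1,\dots,d\}$, so that $z+w$ is a symmetric difference. We set $\ip zw=|z\cap w|$. The Walsh--Hadamard matrix is $H(z,w)=(-1)^{\ip zw}$.
\item[--] Before using Proposition~\ref{transpose} we pad all arrays with zeros, so that $n=2^d$ with $d$ a large enough multiple of $q$. This multiplies $n$ by at most a constant.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}
We need two ways of writing $H$ as a sum of a low-rank and a sparse matrix. Both are due to Alman and Williams~\cite{AW}, and the argument for the second follows~\cite{Alman,Kivva}. We include proofs because the shape of the sparse part matters to us.

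\begin{Lemma}\label{hadamard}
Fix $\eta\in(0,1]$ and $q\ge1$. There is $\sigma\in(0,1]$ such that, for every large enough multiple $d$ of $q$:
\begin{enumerate}\itemsep0em
\item $H=H_0+H_1+\dots+H_q$, where $H_0$ is a sum of at most $n^\eta$ matrices of the form $uv^\top$, and for $i\ge1$ the matrix $H_i$ vanishes outside an $i$-cylinder of density at most $n^{-\sigma}$;
\item $H=M+U_0U_1$, where $U_0$ has at most $n^{1-\sigma}$ columns, and $M(z,w)=0$ unless $z+w$ lies in a fixed set of at most $n^\eta$ elements.
\end{enumerate}
All these matrices and vectors have integer entries of absolute value $n^{O(1)}$, and can be computed in time $n^{2+o(1)}$.
\end{Lemma}
\begin{proof}
Choose a rational $\gamma\in(0,1/8)$ such that the binary entropy of $4\gamma$ is at most $\eta$. Then at most $n^\eta$ elements of $V$ have size at most $4\gamma d$.
\begin{enumerate}[leftmargin=*]
\item Let $j_0,\dots,j_0+t$ be the integers within $\gamma d$ of $d/4$, so that $t\le2\gamma d$. By the binomial theorem, the polynomial
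\[
p(j)=(-1)^{j_0}\sum_{k=0}^t(-2)^k\binom{j-j_0}{k}
\]
equals $(-1)^j$ at these integers. By Vandermonde's identity, $p(j)=\sum_{k\le t}c_k\binom jk$ for integers $c_k$ of absolute value $2^{O(d)}$. Set
\[
H_0(z,w)=p(\ip zw)=\sum_{|T|\le t}c_{|T|}\ind{T\subset z}\ind{T\subset w}.
\]
This sum has at most $n^\eta$ terms. If $H(z,w)\neq H_0(z,w)$, then $\ip zw$ differs from $d/4$ by more than $\gamma d$, and so some block $i$ satisfies
\[
\Big|\ip{z_{|i}}{w_{|i}}-\frac{d}{4q}\Big|>\frac{\gamma d}{q}.
\]
This condition defines an $i$-cylinder, whose density is at most $2e^{-2\gamma^2d/q}$ by Hoeffding's inequality. We put each nonzero entry of $H-H_0$ into $H_i$ for the first such $i$.

\item Again by the binomial theorem,
\[
H(z,w)=\sum_{T}(-2)^{|T|}\ind{T\subset z}\ind{T\subset w}.
\]
Remove the terms with $|T|\le(1/2-\gamma)d$. In what is left, set to zero the rows and columns whose index has size at least $(1/2+\gamma)d$, and call the result $M$. By Hoeffding's inequality, we have subtracted at most $3ne^{-2\gamma^2d}$ matrices of the form $uv^\top$. Their sum is $U_0U_1$. If $M(z,w)\ne0$, then
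\[
|z+w|=|z|+|w|-2\ip zw<(1+2\gamma)d-(1-2\gamma)d=4\gamma d.
\]
\end{enumerate}
Both claims hold with $\sigma=\gamma^2/q$ for large $d$. Each entry is given by an explicit formula that can be evaluated in time $d^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{transpose}]
We write transposition as a composition of nine maps built from $H$, and decompose each of them by Lemma~\ref{hadamard}.

\medskip\noindent(i) -- Let $\Phi(X)=H\cdot(HXH)$. We claim that
\begin{equation}\label{eq:cube}
\Phi^3(X)=n^3X^\top.
\end{equation}
This is a form of the standard decomposition of a swap into three controlled-not gates~\cite{NC}. By linearity it is enough to check it when $X$ has a single nonzero entry, equal to $1$, at $(a,b)$. Since $\sum_z(-1)^{\ip zc}=n\ind{c=0}$, we find in turn
\begin{align*}
\Phi(X)(z,w)&=(-1)^{\ip zw+\ip za+\ip wb},\\
\Phi^2(X)(z,w)&=n\,(-1)^{\ip zw+\ip{w+b}{z+a}}=n\,(-1)^{\ip zb+\ip wa+\ip ab},\\
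\Phi^3(X)(z,w)&=n^3\,\ind{z=b,\ w=a}.
\end{align*}
Define linear maps by
\[
g_1=g_4=g_7:X\mapsto H\cdot X,\quad g_2=g_5=g_8:X\mapsto HX,\quad g_3=g_6=g_9:X\mapsto XH.
\]
Then~\eqref{eq:cube} gives $X=n^{-3}g_1g_2\cdots g_9(X^\top)$, where products of maps are compositions.

\medskip\noindent(ii) -- Call a map $e$ \emph{elementary} if $e(X)(z,w)=u(z)v(w)X(z+a,w+b)$ for some $u,v,a,b$. A composition of elementary maps is elementary. For $\ell=9,8,\dots,1$, in this order, let
\[
\eta_\ell=\tfrac1{20}\min\{\eta,\sigma_{\ell+1},\dots,\sigma_9\},
\]
and let $\sigma_\ell$ be the constant that Lemma~\ref{hadamard} gives for $\eta_\ell$ and $q$. Using the decompositions of $H$ for these parameters, write $g_\ell=p_\ell+r_\ell$ as follows:
\[
\begin{array}{lll}
\ell=1,4,7:&\quad p_\ell(X)=H_0\cdot X,&\quad r_\ell(X)=\sum_{i\ge1}H_i\cdot X,\\[2pt]
\ell=2,5,8:&\quad p_\ell(X)=MX,&\quad r_\ell(X)=U_0U_1X,\\[2pt]
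\ell=3,6,9:&\quad p_\ell(X)=XM^\top,&\quad r_\ell(X)=(U_0U_1X^\top)^\top.
\end{array}
\]
The last line uses $H=H^\top$. Each $p_\ell$ is a sum of at most $n^{\eta_\ell}$ elementary maps. For instance, $(MX)(z,w)=\sum_aM(z,z+a)X(z+a,w)$, and only $n^{\eta_\ell}$ shifts $a$ can contribute. Telescoping gives
\begin{equation}\label{eq:telescope}
g_1\cdots g_9=p_1\cdots p_9+\sum_{\ell=1}^9p_1\cdots p_{\ell-1}\,r_\ell\,g_{\ell+1}\cdots g_9.
\end{equation}
We apply both sides to $n^{-3}X^\top$. The map $p_1\cdots p_9$ is a sum of at most $n^\eta$ elementary maps, which gives the first sum in~\eqref{eq:transpose}.

\medskip\noindent(iii) -- Consider the $\ell$th remaining term, and put $X_\ell=n^{-3}g_{\ell+1}\cdots g_9(X^\top)$. Since $\eta_k\le\sigma_\ell/20$ for $k<\ell$, the map $p_1\cdots p_{\ell-1}$ is a sum of at most $n^{\sigma_\ell/2}$ elementary maps. Let $e$ be one of them.

If $\ell=2,5,8$, then
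\[
e(r_\ell(X_\ell))(z,w)=\sum_t\big[u(z)U_0(z+a,t)\big]\,\big[v(w)(U_1X_\ell)(t,w+b)\big].
\]
For each $t$, the first bracket becomes a column of $U$ and the second becomes the matching row of $L(X)$. The matching row of $R(X)$ is zero. The case $\ell=3,6,9$ is the same, with $z,w$ exchanged and $L,R$ exchanged. In either case the $\ell$th term contributes at most $n^{1-\sigma_\ell/2}$ columns to $U$.

If $\ell=1,4,7$, we add $e(H_i\cdot X_\ell)$ to $S_i(X)$. This matrix vanishes outside a translate of the cylinder of $H_i$. Translates and unions of $i$-cylinders are $i$-cylinders. So the contribution of the $\ell$th term to $S_i(X)$ vanishes outside a fixed $i$-cylinder of density at most $n^{-\sigma_\ell/2}$.

Summing over $\ell$ proves the proposition, with $\sigma=\frac13\min_\ell\sigma_\ell$ and $d$ large.

\medskip\noindent(iv) -- For later use we record the cost of this construction. Step (iii) creates $O(n^{2-\sigma})$ scalar contributions to $L(X)$, $R(X)$ and the $S_i(X)$. Each is an explicit linear form in some $X_\ell$. We obtain its coefficients as a form in $X$ by applying the adjoints of at most eight maps $g_k$. These maps are self-adjoint, and the fast Walsh--Hadamard transform applies each in $O(n^2\log n)$ operations. Hence all the data in~\eqref{eq:transpose} can be computed in time $O(n^{4-\sigma}\log n)$. Every coefficient is $n^{-3}$ times an integer of absolute value $n^{O(1)}$.
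\end{proof}

We next apply~\eqref{eq:transpose} to a product of weights, and check that the remainder can be computed in small volume.

\begin{Lemma}\label{exchange}
Take the data of Proposition~\ref{transpose}, and let
\[
Y(z,w,x,y)=A(z,w)B(z,y)\Gamma(w,x,y).
\]
With $A_j(z,w)=u_j(z)v_j(w)A(w+b_j,z+a_j)$, we have
\begin{equation}\label{eq:exchange}
\begin{split}
Y={}&\sum_{j=1}^JA_j(z,w)\,B(w+b_j,y)\,\Gamma(z+a_j,x,y)+\sum_{t=1}^\rho U(z,t)Y_L(t,w,x,y)\\
&+\sum_{t=1}^\rho U(w,t)Y_R(t,z,x,y)+\sum_{i=1}^qY_i(z,w,x,y),
\end{split}
\end{equation}
where $Y_i$ vanishes unless $(z,w)$ lies in the cylinder of $S_i$. A matrix program of volume $O(n^{4-\sigma})$ computes $Y_L$, $Y_R$ and the entries of each $Y_i$ over its cylinder from $A$, $B$ and $\Gamma$.
\end{Lemma}
\begin{proof}
For each $(x,y)$, apply~\eqref{eq:transpose} to the matrix $X=Y(\cdot,\cdot,x,y)$. This gives~\eqref{eq:exchange}, where $Y_L$, $Y_R$ and $Y_i$ collect the values of $L$, $R$ and $S_i$.

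The entries to be computed are the values, at all $(x,y)$, of $N_0=O(n^{2-\sigma})$ fixed linear forms $X\mapsto\sum_{z,w}\Lambda_k(z,w)X(z,w)$. First compute the matrices $D_k=(\Lambda_k\cdot A)^\top B$, in volume $O(n^2)$ each. The value of the $k$th form at $(x,y)$ is then $\sum_wD_k(w,y)\Gamma(w,x,y)$. For fixed $y$, these values form the product of an $N_0\times n$ and an $n\times n$ matrix. The total volume is $O(N_0n^2+n^3)=O(n^{4-\sigma})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}*]
Rename the indices and the weights so that
\[
K=A(z,w)B(z,y)C(w,x)D(x,y)\,E(z,x)E'(w,y).
\]
Apply Lemma~\ref{exchange} with $q=1$ and $\Gamma(w,x,y)=C(w,x)D(x,y)$, for a value of $\eta$ chosen below. Then multiply~\eqref{eq:exchange} by $E(z,x)E'(w,y)$.

The term in $Y_L$ becomes
\[
\sum_{t=1}^\rho\sum_{c\in V}\big[\ind{x=c}U(z,t)E(z,x)\big]\,\big[Y_L(t,w,c,y)E'(w,y)\big],
\]
a sum of $\rho n\le n^{2-\sigma}$ split arrays. The term in $Y_R$ is handled in the same way, by fixing $y$ instead of $x$. The term in $Y_1$ becomes
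\[
\sum_{(c,c')}\ind{z=c,\ w=c'}\,\big[Y_1(c,c',x,y)E(c,x)E'(c',y)\big],
\]
where $(c,c')$ runs over the cylinder. This is a sum of at most $n^{2-\sigma}$ split arrays, for a different pairing. Once the arrays of Lemma~\ref{exchange} are known, every factor above is formed in volume $O(n^2)$.

So, in volume $O(n^{4-\sigma})$, we have written $K$ as a sum of $O(n^{2-\sigma})$ split arrays and at most $n^\eta$ arrays
\begin{equation}\label{eq:cycle}
K_j=A_j(z,w)\,D(x,y)\,\big[C(z+a_j,x)E(z,x)\big]\,\big[B(w+b_j,y)E'(w,y)\big],
\end{equation}
each given by its four factors. We use this reduction twice.

\medskip\noindent(i) -- Suppose first that all entries of $A$ and $D$ are $1$, so that $K$ is an arbitrary product of weights along the 4-cycle $z,y,w,x$. Then $A_j(z,w)=u_j(z)v_j(w)$, and each $K_j$ is split for the pairing $\{z,x\},\{w,y\}$. Take $\eta=1$, and let $\sigma'$ be the resulting value of $\sigma$. Since $\sigma'\le1$, every product along a 4-cycle is a sum of $O(n^{2-\sigma'})$ split arrays, whose factors are computed in volume $O(n^{4-\sigma'})$.

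\medskip\noindent(ii) -- In the general case, each $K_j$ in~\eqref{eq:cycle} is a product along the 4-cycle $z,w,y,x$. So (i) applies to it after renaming the indices. Take $\eta=\sigma'/2$, and let $\sigma''$ be the resulting value of $\sigma$. We obtain $O(n^{2-\sigma''}+n^{2-\sigma'/2})$ split arrays, in volume $O(n^{4-\sigma''}+n^{4-\sigma'/2})$. The theorem follows with $\delta=\min\{\sigma'',\sigma'/2\}$.
\end{proof}
Theorem~\ref{thm1} is the case where every $W_{ij}$ is the adjacency matrix of $G$.

\subsection{Proof of Theorem~\ref{thm2}}

\begin{proof}[Proof of Proposition~\ref{batch}]
Apply Lemma~\ref{exchange} with $\eta=\delta/2$ and $q=\lceil1/\delta\rceil$, in volume $O(n^{4-\sigma})$. We compute the contribution of each part of~\eqref{eq:exchange} to the matrices $\widetilde P_k$.
\begin{itemize}[leftmargin=*]
\item[--] Fix $j\le J$. We first compute $G_k(z,y)=\sum_xP_k(z,x)\Gamma(z+a_j,x,y)$ for all $k$. For each $z$ this is the product of an $N\times n$ and an $n\times n$ matrix. The contribution to $\widetilde P_k(w,y)$ is then $B(w+b_j,y)\,(A_j^\top G_k)(w,y)$. The volume is $O(Nn^2+n^3)=O(n^{4-\delta})$ for each $j$, and $O(n^{4-\delta/2})$ for all $j$.

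\item[--] The term in $Y_L$ contributes $\sum_{t,x}(U^\top P_k)(t,x)\,Y_L(t,w,x,y)$. We compute the matrices $U^\top P_k$, and then one product of an $N\times\rho n$ and a $\rho n\times n^2$ matrix. The volume is $O(n^{4-\delta}+n^{4-\sigma})$.

\item[--] The term in $Y_R$ contributes $\sum_tU(w,t)\sum_{z,x}P_k(z,x)\,Y_R(t,z,x,y)$. The inner sums form one product of an $N\times n^2$ and an $n^2\times\rho n$ matrix. We then multiply by $U$ for each $k$. The volume is again $O(n^{4-\delta}+n^{4-\sigma})$.

\item[--] Fix $i\le q$, and let $\Omega$ define the cylinder of $S_i$, so that $|\Omega|\le n^{2/q-\sigma}$. View $Y_i$ as a matrix with rows $(z,x)$ and columns $(w,y)$. Group the rows by $z_{|i}$ and the columns by $w_{|i}$. This cuts $Y_i$ into square blocks of side $n^{2-1/q}$, and only the blocks indexed by $\Omega$ can be nonzero. We multiply each of these by the $N\times n^{2-1/q}$ matrix of the corresponding entries of the $P_k$, and add the result into the $\widetilde P_k$. Since $1/q\le\delta$, we have $N=O(n^{2-1/q})$. So each block takes volume $O(n^{4-2/q})$, and all blocks together take $O(n^{4-\sigma})$.
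\end{itemize}
The proposition follows with $\delta'=\min\{\delta/2,\sigma\}$.
\end{proof}

We also use two standard facts. The second is the theorem of Baur and Strassen~\cite{BS}, stated for our measure of cost.

\begin{Lemma}\label{programs}
Consider a matrix program of volume $v$.
\begin{enumerate}\itemsep0em
\item For every fixed $\tau>\omega$, it can be run with $O(v^{\tau/2})$ arithmetic operations.
\item If it has one output, then a matrix program of volume $O(v)$ computes the derivatives of the output with respect to all the inputs that it reads.
\end{enumerate}
\end{Lemma}
\begin{proof}
Take a product with dimensions $a,b,c$ and volume $v'$, and let $\mu=\min\{a,b,c\}$. Cutting the matrices into $\mu\times\mu$ blocks, we compute it with $O(abc\,\mu^{\tau-3})$ operations. Both $abc/\mu$ and $\mu^2$ are at most $v'$, so this is $O(v'^{\,\tau/2})$. As $\tau\ge2$, summing over the instructions gives the first claim.

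For the second, go through the instructions in reverse order, and accumulate for each scalar $x$ the derivative $\bar x$ of the output with respect to $x$. By the chain rule, an instruction $Z=XY$ adds $\bar ZY^\top$ to $\bar X$ and $X^\top\bar Z$ to $\bar Y$. Each of these two products has the same volume as $XY$. A scalar instruction needs $O(1)$ scalar instructions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}*]
We build a program for a weighted count of 6-cliques, derive the rooted counts from it, and then bound the running time.

\medskip\noindent(i) -- For $n\times n$ matrices $W_{ij}$ and an $n\times n\times n$ array $T$, let
\[
Z=\sum_{x_1,\dots,x_6}T(x_1,x_5,x_6)\prod_{1\le i<j\le6}W_{ij}(x_i,x_j).
\]
Apply Theorem~\ref{thm1}* to the six matrices $W_{ij}$ with $j\le4$, and group the split arrays by their pairing. Each of the three groups has the form
\[
\sum_{k=1}^NP_k(x_a,x_1)\,Q_k(x_b,x_c),\qquad\{a,b,c\}=\{2,3,4\},\quad N=O(n^{2-\delta}).
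\]
Its contribution to $Z$ is
\begin{equation}\label{eq:final}
\sum_{k=1}^N\sum_{w,y}W_{56}(w,y)\,\widetilde P_k(w,y)\,\widetilde Q_k(w,y),
\end{equation}
where
\begin{align*}
\widetilde P_k(w,y)&=\sum_{z,x}P_k(z,x)\,W_{a5}(z,w)W_{a6}(z,y)\,\big[W_{15}(x,w)W_{16}(x,y)T(x,w,y)\big],\\
\widetilde Q_k(w,y)&=\sum_{z,x}Q_k(z,x)\,W_{b5}(z,w)W_{b6}(z,y)\,\big[W_{c5}(x,w)W_{c6}(x,y)\big].
\end{align*}
Proposition~\ref{batch} computes both families, with the brackets as $\Gamma(w,x,y)$. The sum~\eqref{eq:final} then takes volume $O(n^{4-\delta})$. So a matrix program of volume $O(n^{4-\delta'})$ computes $Z$ on all rational inputs, and therefore computes it as a polynomial. By Lemma~\ref{programs}.2, a program of volume $O(n^{4-\delta'})$ computes all the numbers
\begin{equation}\label{eq:rooted}
\frac{\partial Z}{\partial T(x_1,x_5,x_6)}=\sum_{x_2,x_3,x_4}\ \prod_{1\le i<j\le6}W_{ij}(x_i,x_j).
\end{equation}
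These do not depend on $T$, which we now set to zero.

\medskip\noindent(ii) -- Label the vertices of $F$ by distinct elements of $\{1,\dots,6\}$, giving the root vertices labels in $\{1,5,6\}$. Let $A_G$ be the adjacency matrix of $G$, and set
\[
W_{ij}(x,y)=\begin{cases}
A_G(x,y)&\text{if $ij$ is an edge of $F$,}\\
\ind{x\neq y}&\text{if $i$ and $j$ are non-adjacent vertices of $F$,}\\
1&\text{if $i$ or $j$ is an unused label.}
\end{cases}
\]
Sum~\eqref{eq:rooted} over those of $x_1,x_5,x_6$ that do not belong to root vertices, and divide by $n^{6-|V(F)|}$. For each placement of the roots, the result is the number of injective homomorphisms from $F$ to $G$ that extend it. Dividing by the number of automorphisms of $F$ that fix every root vertex gives $\kappa(F,G)$. For induced copies, use $\ind{x\ne y}-A_G(x,y)$ in the second case. These steps add volume $O(n^3)$.

\medskip\noindent(iii) -- The program uses Proposition~\ref{transpose} with three choices of $(\eta,q)$, and $\delta'$ is at most each of the three resulting values of $\sigma$. By step (iv) in the proof of that proposition, the program can be written down in time $O(n^{4-\delta'}\log n)$.

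Up to the exact divisions in (ii), every scalar comes from the inputs and constants by a bounded number of rounds, each of which forms sums of $n^{O(1)}$ products of boundedly many factors. Differentiation preserves this property. So every scalar is an integer of absolute value $n^{O(1)}$ divided by a power of two of size $n^{O(1)}$, and has $O(\log n)$ bits. Exact fast multiplication of such matrices loses at most a polylogarithmic factor against its number of arithmetic operations.

Finally, apply Lemma~\ref{programs}.1 with $\tau=\omega+\delta'/8$. As $\tau\ge2$, the exponent of $n$ in the number of operations is
\[
(4-\delta')\,\frac\tau2\le2\tau-\delta'=2\omega-\frac{3\delta'}4.
\]
The theorem follows with $\varepsilon=\delta'/2$, which does not depend on $\omega$.
\end{proof}

\end{document}
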